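# Gluing K Euclidean Subdomains with Distortion O(log K (log log K)³)

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a finite metric space be covered by $K\ge 16$ subdomains, each of which embeds in a Euclidean space isometrically, or with distortion at most $1+c/(\log K(\log\log K)^2)$ for a small absolute constant $c$. We prove that the whole space embeds in a Euclidean space, of unrestricted dimension, with distortion $O(\log K(\log\log K)^3)$. The subdomains need not overlap, and the bound is independent of their sizes and dimensions. Distortion of order $\log K$ is sometimes necessary, so this answers a question of Makarychev and Makarychev, and the isometric case of a question of Mendel and Naor, up to the factor $(\log\log K)^3$. The proof uses a recursive domain decomposition. We estimate the gluing error for interface problems with positive weights, and carry the estimate to signed weights by analytic continuation.

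## 1 Introduction

We work with a finite set $X$ of $N$ sample points and a metric $d$ on it, for instance the geodesic distance of an underlying manifold. The set is covered by nonempty subdomains $X_1,\dots,X_K$. On each of them a local method has produced a map $T_j$ into a Euclidean space with

$$d(x,y)\le \|T_j(x)-T_j(y)\|\le(1+\epsilon)\,d(x,y),\qquad x,y\in X_j. \tag{1.1}$$

The goal is one embedding of all of $X$. Its quality is measured by its *distortion*, the ratio of the largest to the smallest factor by which it scales a distance. The least distortion of an embedding into any Euclidean space is denoted by $c_2(X)$. We ask how fast $c_2(X)$ can grow with $K$.

Zhang and Zha [15] glue subdomain embeddings by solving an interface problem on their overlap. They assume that the local embeddings are approximately affine images of one global parametrization, and analyze the error for two subdomains. Under (1.1) alone no such parametrization need exist. Makarychev and Makarychev [9] proved that two isometrically embedded subdomains can nevertheless be glued with constant distortion, and hence $K$ of them with distortion $2^{O(K)}$. They asked for the true order in $K$ [9, Question 6]. Mendel and Naor [10] had asked for a bound that is $O(\log K)$ in the isometric case. This would strengthen Bourgain's theorem [2], which is the case of one-point subdomains and is sharp [8]. Chakarov, Mahabadi, Makarychev and Vakilian [3] recently studied unions of $K$ pieces. They obtained the tight bound $O(\log K)$ under the further hypothesis that each subdomain remains isometrically Euclidean when any two points of $X$ are added to it. We know of no earlier bound $(\log K)^{1+o(1)}$ without such a hypothesis.

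This paper proves the bound $O(\log K(\log\log K)^3)$, for $\epsilon=0$ and for $\epsilon$ up to $c/(\log K(\log\log K)^2)$. Section 2 states the theorem and replaces a counterexample by a quadratic form with signed weights. In section 3 we eliminate the variables of this form recursively, using one local embedding for each interface problem. An error arises whenever the local embedding is changed, and section 4 bounds it. For positive weights an interface matrix is a graph Laplacian, so it is insensitive to small changes of individual distances. This fails for signed weights, and we reach them by extrapolating in a complex parameter. Section 5 constructs the decomposition, and section 6 gives examples.

Several ingredients are borrowed. Kirszbraun's theorem is used for gluing in [9], and the link between reversible networks and Lipschitz maps goes back to Ball [1]. Partitions by exponential shifts appear in [11], the telescoping of growth over scales in [4], and distances to the boundary of a cell in [7, 12].

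NOTATION. We put $L=\log K$, $\ell=\log L$ and $a_j(x)=d(x,X_j)$. The closed ball is $B(x,r)$. For a pair $e=\{x,y\}$ of distinct points and a map $F$ into a Euclidean space, $d_e=d(x,y)$ and $|F|_e=\|F(x)-F(y)\|$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, which do not depend on the constants $A$ and $c$ below.

## 2 The Main Theorem

**Theorem 2.1** *There are absolute constants $A$ and $c>0$ with the following property. If $K\ge16$ and (1.1) holds with $0\le\epsilon\le c/(L\ell^2)$, then $c_2(X)\le AL\ell^3$.*

The proof is by contradiction and occupies sections 2 to 5. Let $A\ge1000$ and $c\le1$, put

$$\Lambda=AL\ell^3,$$

and suppose that $c_2(X)>\Lambda$. For $0<\alpha\le1$, the $\alpha$-th power of a Euclidean metric is Euclidean [14], so $(X,d^\alpha)$ also satisfies the hypothesis. Its least distortion is continuous in $\alpha$ and tends to 1 as $\alpha\to0$. We may therefore assume that $c_2(X)=\Lambda$.

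Given nonnegative weights $p_e,q_e$, write $P(F)=\sum_e p_e|F|_e^2$ and $Q(F)=\sum_e q_e|F|_e^2$. By semidefinite duality [8], $c_2(X)^2$ is the supremum of $\sum q_ed_e^2/\sum p_ed_e^2$ over all weights with $p\neq 0$ such that

$$Q(F)\le P(F)\quad\text{for every Euclidean-valued map }F\text{ on }X. \tag{2.1}$$

Choose weights with ratio larger than $\Lambda^2/2$. After rescaling them and increasing every $p_e$, we have (2.1) together with

$$p_e>0,\qquad \sum_e p_ed_e^2=1,\qquad \sum_e q_ed_e^2=\Lambda^2/2. \tag{2.2}$$

These weights are fixed from now on. We next extend each local embedding to all of $X$.

**Lemma 2.2** *For each $j$ there is a Euclidean-valued map $F_j$ on $X$ such that, for all $e=\{x,y\}$,*

$$|F_j|_e\le4\Lambda d_e, \tag{2.3}$$

$$d_e-5\big(a_j(x)+a_j(y)\big)\le|F_j|_e\le(1+\epsilon)d_e+6\big(a_j(x)+a_j(y)\big). \tag{2.4}$$

*Proof.* Take $\Psi$ with $d_e\le|\Psi|_e\le\Lambda d_e$. Let $g(x)$ be the value of $T_j$ at a point of $X_j$ nearest to $x$. With $a=a_j$,

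$$d_e-a(x)-a(y)\le|g|_e\le(1+\epsilon)\big(d_e+a(x)+a(y)\big).$$

In particular $|g|_e^2\le16\big(|\Psi|_e^2+a(x)^2+a(y)^2\big)$. If $(z_x)_{x\in X}$ is an orthonormal system, the map $(\Psi(x),a(x)z_x)\mapsto g(x)$ is thus 4-Lipschitz. By Kirszbraun's theorem [6] it has a 4-Lipschitz extension $G$ to the ambient Euclidean space. Set $F_j(x)=G(\Psi(x),0)$. Then (2.3) holds, and $\|F_j(x)-g(x)\|\le4a(x)$ gives (2.4). ∎

A single map that preserved all distances up to a small factor would contradict (2.1) and (2.2). But $F_j$ is accurate only near $X_j$. In the next section we split (2.1) into local problems, so that each can use its own $F_j$.

## 3 The Interface Problems

A *decomposition* is a sequence of partitions of $X$, one for each integer level $k_0\le k\le k_1$. Level $k_1$ is $\{X\}$, and level $k$ refines level $k+1$. The cells are regarded as the nodes of a tree, and each carries an index in $\{1,\dots,K\}$. Some cells below the root are declared *new*, and the others inherit the index of their parent.

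Let $\mathcal C_k$ be the set of new cells of level $k$, and $\mathcal C$ the set of all new cells. If $C\in\mathcal C_k$ has index $i$ and its parent has index $j$, put

$$\lambda_C=2^{-k}\max_{x\in C}\big(a_i(x)+a_j(x)\big).$$

A cell *cuts* a ball if both the cell and its complement meet the ball. The following lemma is proved in section 5.

**Lemma 3.1** *There are a random decomposition and numbers $\mu_k(x)\ge0$, with $\sum_k\mu_k(x)\lesssim L$ for every $x$, such that:*

(a) *A cell of level $k_0$ with index $j$ is contained in $X_j$. Every new cell has $1\le\lambda_C\le12L$.*

(b) *If $x,y$ lie in different children of a cell with index $j$, and $a_j(x)\ge a_j(y)$, then the child containing $x$ is new.*

(c) *For $0<r\le2^{k-1}$, the probability that some cell of level $k$ cuts $B(x,r)$ is $O(r2^{-k})$, and*

$$\mathbb E\sum_{C\in\mathcal C_k}\lambda_C\,\mathbf 1[C\text{ meets }B(x,r)]\le\mu_k(x), \tag{3.1}$$

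$$\mathbb E\sum_{C\in\mathcal C_k}\lambda_C\,\mathbf 1[C\text{ cuts }B(x,r)]\le r2^{-k}\mu_k(x). \tag{3.2}$$

Using (3.2) for $r\le 2^{k-1}$ and (3.1) otherwise, we get for every $r>0$

$$\mathbb E\sum_{C\in\mathcal C_k}\lambda_C\,\mathbf 1[x\in C,\ B(x,r)\not\subset C]\le2r2^{-k}\mu_k(x). \tag{3.3}$$

We now define the interface problem of a set $C\subset X$. Replace each pair $e=\{x,y\}$ by a path $x,x_e,y_e,y$ with two auxiliary nodes. For a Euclidean-valued function $u$ on the nodes $x$ and $x_e$ with $x\in C$, set

$$\mathcal E_C^\theta(u)=\sum_{x\in C}\sum_{e\ni x}(p_e+q_e)\|u(x)-u(x_e)\|^2+\sum_{e=\{x,y\}\subset C}(p_e+\theta q_e)\|u(x_e)-u(y_e)\|^2 .$$

Write $\mathcal E_C^\theta=\mathcal E_C^0+\theta\mathcal Q_C$. The *interface* $\partial C$ consists of the nodes $x_e$ with $x\in C$ and $e\not\subset C$. For a map $F$ on $C$ define

$$S_C(\theta,F)=\inf\{\mathcal E_C^\theta(u):\ u(x_e)=F(x)\text{ for all }x_e\in\partial C\}.$$

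The function $\bar F$ with $\bar F(x)=\bar F(x_e)=F(x)$ is admissible, so

$$S_C(\theta,F)\le\sum_{e\subset C}(p_e+\theta q_e)|F|_e^2. \tag{3.4}$$

**Lemma 3.2** (a) *For $\theta>-1/12$ the infimum is attained, and $S_X(\theta,F)=0$.*

(b) *$S_C(\cdot,F)$ extends holomorphically to a neighborhood of the disc $|\theta|\le1/24$, and on this disc $|S_C(\theta,F)|\lesssim\sum_{e\subset C}(p_e+q_e)|F|_e^2$.*

(c) *For $\theta\ge0$ there are weights $s_e\ge0$, independent of $F$, with $S_C(\theta,F)=\sum_{e\subset C}s_e|F|_e^2$.*

*Proof.* First take $C=X$. Let $I_1$ and $I_2$ be the two sums in $\mathcal E_X^0(u)$. The Cauchy–Schwarz inequality along each path of three edges, used before and after (2.1), gives

$$\mathcal Q_X(u)\le3I_1+3Q(u|_X)\le3I_1+3P(u|_X)\le3I_1+9(I_1+I_2)\le12\,\mathcal E_X^0(u).$$

Thus $\mathcal E_X^\theta\ge0$ for $\theta>-1/12$. Since $\partial X$ is empty, $S_X=0$, and all the claims hold for $C=X$.

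Let $C\ne X$, and let $V$ be the space of functions vanishing on $\partial C$. Extending them by zero shows that $\mathcal Q_C\le12\,\mathcal E_C^0$ on $V$. Because all $p_e$ are positive, $\mathcal E_C^0$ defines an inner product on $V$. In this inner product $\mathcal Q_C$ is represented by an operator $M$ with $0\le M\le12$.

Let $v_0,v_1\in V$ represent the linear forms $\mathcal E_C^0(\bar F,\cdot)$ and $\mathcal Q_C(\bar F,\cdot)$. Then $\|v_0\|^2\le\mathcal E_C^0(\bar F)$ and $\|v_1\|^2\le12\,\mathcal Q_C(\bar F)$. Minimizing over $\bar F+V$ gives

$$S_C(\theta,F)=\mathcal E_C^\theta(\bar F)-\big\langle v_0+\theta v_1,\,(I+\theta M)^{-1}(v_0+\theta v_1)\big\rangle .$$

This proves (a). Extending the inner product bilinearly proves (b), since $\|(I+\theta M)^{-1}\|\le2$ on the disc.

For (c), minimize over the free nodes one at a time. Eliminating a node joined to its neighbors with weights $w_v\ge0$ joins each two neighbors with weight $w_vw_{v'}/\sum_zw_z\ge0$. At the end only interface nodes remain, and these carry values of $F$. ∎

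For a pair $e$, let $j(e)$ be the index of the lowest cell containing both of its points. Define the *gluing error*

$$R(\theta)=\mathbb E\sum_{C\in\mathcal C}\big[S_C(\theta,F_j)-S_C(\theta,F_i)\big],$$

where in each term $i$ is the index of $C$ and $j$ that of its parent. The expectation is a finite convex combination.

**Theorem 3.3** *For $\theta>-1/12$,*

$$\mathbb E\sum_e(p_e+\theta q_e)|F_{j(e)}|_e^2+R(\theta)\ge0. \tag{3.5}$$

*Proof.* Let $C'$ be a cell with index $j$. The minimizers for its children $C$, all with interface data $F_j$, together form an admissible function for $C'$. Hence

$$S_{C'}(\theta,F_j)\le\sum_C S_C(\theta,F_j)+\sum_e(p_e+\theta q_e)|F_j|_e^2,$$

where $e$ runs over the pairs joining different children. In each new child, replace $F_j$ by the child's own $F_i$ and add the difference. Apply this from the root downwards, and use (3.4) at level $k_0$. Every pair appears exactly once, with the map $F_{j(e)}$. Finally use $S_X=0$ and take expectations. ∎

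## 4 Error Analysis

A contradiction will come from (3.5) at a negative value of $\theta$. We first bound $R(\theta)$ for $\theta\ge0$ (Theorem 4.2), and then pass to $\theta<0$ (Theorem 4.3).

Put $\pi(x)=\sum_{e\ni x}p_ed_e^2$ and $\bar\mu_k=\sum_x\pi(x)\mu_k(x)$, so that $\sum_k\bar\mu_k\lesssim L$. If a map $\phi$ on $X$ is $O(\Lambda)$-Lipschitz, then

$$P(\phi)\lesssim\Lambda^2\sum_x\pi(x)\,\mathbf 1[\phi(x)\ne0]. \tag{4.1}$$

The Gaussian kernel is positive definite [14]. So for each $\tau>0$ there is a map $\Gamma_\tau$ into a Hilbert space with $\langle\Gamma_\tau v,\Gamma_\tau v'\rangle=\tau^2e^{-t^2/\tau^2}$, where $t=\|v-v'\|$. It satisfies

$$\|\Gamma_\tau v\|=\tau,\qquad \min(t,\tau)^2\le\|\Gamma_\tau v-\Gamma_\tau v'\|^2\le2\min(t,\tau)^2. \tag{4.2}$$

For a new cell $C$ with index $i$ and parent index $j$, define

$$F_C=(F_i,F_j),\qquad G_{C,r}=\Gamma_{\Lambda r}\circ F_C,\qquad \psi_{C,r}(x)=\min\big(r,d(x,X\setminus C)\big),$$

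and let $W_C=\sum_{e\subset C}(p_e+q_e)|F_C|_e^2$. If $C$ has level $k$ and $e\subset C$, then (2.4) gives

$$|F_i|_e,\ |F_j|_e\in\big[\,d_e-10\cdot2^k\lambda_C,\ (1+\epsilon)d_e+12\cdot2^k\lambda_C\,\big]. \tag{4.3}$$

**Lemma 4.1** *For $0<r\le2^{k-2}$ and $0\le\theta\le1$,*

$$\mathbb E\sum_{C\in\mathcal C_k}\lambda_CP(\psi_{C,r})\lesssim r2^{-k}\bar\mu_k, \tag{4.4}$$

$$\mathbb E\sum_{C\in\mathcal C_k}\lambda_CS_C(\theta,G_{C,r})\lesssim\Lambda^2r2^{-k}\bar\mu_k. \tag{4.5}$$

*Moreover,*

$$\mathbb E\sum_{C\in\mathcal C}\lambda_CW_C\lesssim L\Lambda^2. \tag{4.6}$$

*Proof.* Write $\psi=\psi_{C,r}$. We have $|\psi|_e\le\min(r,d_e)$. If $e=\{x,y\}$ and $\psi(x)>\psi(y)$, then $x\in C$ and $d(y,X\setminus C)<r$, so $B(x,r+d_e)\not\subset C$. Now (4.4) follows from (3.3) and the inequality $\min(r,d_e)^2(r+d_e)\le2rd_e^2$.

For (4.5) we use a test function supported near the interface. Let

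$$Z=\{x\in C:d(x,X\setminus C)\le r\},\qquad \phi(x)=\big(1-d(x,Z)/r\big)_+\,G_{C,r}(x),$$

with $\phi=0$ if $Z$ is empty. By (2.3) and (4.2), $\phi$ is $O(\Lambda)$-Lipschitz on $X$. It vanishes at $x$ unless $C$ cuts $B(x,2r)$.

Put $u(x_e)=G_{C,r}(x)$ on $\partial C$, and let $u$ equal $\phi(x)$ at all other nodes $x$ and $x_e$. An edge from $x$ to an interface node $x_e$ costs nothing if $x\in Z$. If $x\notin Z$, it costs at most $(p_e+q_e)\Lambda^2r^2$, and in that case $|\psi|_e=r$. Therefore, by (2.1),

$$S_C(\theta,G_{C,r})\le(P+Q)(\phi)+\Lambda^2(P+Q)(\psi)\le2P(\phi)+2\Lambda^2P(\psi).$$

Bound the first term by (4.1) and (3.2), and the second by (4.4). This proves (4.5).

For (4.6), let $C\in\mathcal C_k$ and $\tau=\Lambda2^{k-1}$. The map

$$\phi'(x)=\big(1-2^{1-k}d(x,C)\big)_+\,\Gamma_\tau(F_C(x))$$

is $O(\Lambda)$-Lipschitz and vanishes unless $C$ meets $B(x,2^{k-1})$. The pairs $e\subset C$ with $|F_C|_e\le\tau$ contribute at most $(P+Q)(\phi')\le2P(\phi')$ to $W_C$. By (4.1) and (3.1), their total contribution to (4.6) is $O(L\Lambda^2)$.

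For the other pairs, (4.3), $\lambda_C\le12L$ and $\Lambda\ge1000L$ give

$$\tau<|F_C|_e\le3d_e+17\cdot2^k\lambda_C\le3d_e+\tau/2,$$

so $|F_C|_e\le6d_e$. By (3.1) they contribute $O(L)\sum_e(p_e+q_e)d_e^2\lesssim L\Lambda^2$. ∎

**Theorem 4.2** *Let $\eta=L\Lambda\log\Lambda+\epsilon L\Lambda^2$. Then $|R(\theta)|\lesssim\eta$ for $0\le\theta\le1$.*

*Proof.* Let $C\in\mathcal C_k$, $e\subset C$ and $t=|F_C|_e$. By (4.3), the numbers $|F_i|_e$ and $|F_j|_e$ differ by at most $\epsilon d_e+22\cdot2^k\lambda_C\le\epsilon t+32\cdot2^k\lambda_C$. Both are at most $t$, and $\lambda_C\ge1$, so

$$\big||F_i|_e^2-|F_j|_e^2\big|\lesssim\epsilon t^2+\lambda_C\min(t^2,2^kt).$$

Let $r_*$ be the largest power of two with $\Lambda r_*\le2^k$. Summing over the powers of two $r\ge r_*$, we have

$$\min(t^2,2^kt)\le2\sum_r\frac{2^k}{\Lambda r}\min(t,\Lambda r)^2 .$$

Indeed, the term with the smallest $r\ge r_*$ such that $\Lambda r\ge t$ suffices. Multiply these inequalities by the nonnegative weights of Lemma 3.2(c), sum over $e$, and use (4.2):

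$$|S_C(\theta,F_j)-S_C(\theta,F_i)|\lesssim\epsilon S_C(\theta,F_C)+\lambda_C\sum_r\frac{2^k}{\Lambda r}S_C(\theta,G_{C,r}).$$

We sum over $C$ and take expectations. By (3.4) and (4.6), the first term contributes $O(\epsilon L\Lambda^2)$. For $r\ge2^{k-1}$ we use $S_C(\theta,G_{C,r})\le2W_C$. The coefficients $2^k/(\Lambda r)$ of these terms add up to $4/\Lambda$, so they contribute $O(L\Lambda)$. At each level there remain $O(\log\Lambda)$ values $r_*\le r\le2^{k-2}$. By (4.5) each contributes $O(\Lambda\bar\mu_k)$, for a total of $O(L\Lambda\log\Lambda)$. ∎

**Theorem 4.3** *Let $n=\lceil\log_2\Lambda\rceil$ and $\theta_0=1/(192n^2)$. Then $|R(-\theta_0)|\lesssim\eta$.*

*Proof.* By Lemma 3.2(b) and (4.6), $R$ is holomorphic on the disc $|\theta|\le1/24$ and satisfies $|R|\lesssim L\Lambda^2\le\Lambda\eta$ there. Let $R_n$ be its Taylor polynomial of degree $n$. Cauchy's estimates give $|R-R_n|\lesssim2^{-n}\Lambda\eta\le\eta$ for $|\theta|\le1/48$. Hence $|R_n|\lesssim\eta$ on $[0,1/48]$, by Theorem 4.2.

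By the extremal property of Chebyshev polynomials [13], a real polynomial of degree $n$ bounded by 1 on $[-1,1]$ has modulus at most $\cosh(n\operatorname{arccosh}(1+s))\le e^{n\sqrt{2s}}$ at $-1-s$. After rescaling the interval we apply this with $s=96\theta_0$, for which $n\sqrt{2s}=1$. Thus $|R_n(-\theta_0)|\lesssim\eta$. ∎

*Proof of Theorem 2.1.* From (3.5) at $\theta=-\theta_0$ and Theorem 4.3,

$$\theta_0\,\mathbb E\sum_eq_e|F_{j(e)}|_e^2\le\mathbb E\sum_ep_e|F_{j(e)}|_e^2+O(\eta). \tag{4.7}$$

It remains to compare $|F_{j(e)}|_e$ with $d_e$. Fix $e$ and put $j=j(e)$. If $e$ lies in a cell of level $k_0$, then $d_e\le|F_j|_e\le2d_e$. Otherwise its points are first separated at some level $k$. Name them so that $a_j(x)\ge a_j(y)$. By Lemma 3.1(b), there is $C\in\mathcal C_k$ with

$$x\in C,\qquad y\notin C,\qquad a_j(y)\le a_j(x)\le2^k\lambda_C. \tag{4.8}$$

In this case (2.3) and (2.4) give $|F_j|_e^2\le4\Lambda d_e(2d_e+12\cdot2^k\lambda_C)$. Apply (3.3) with $r=d_e$ at both points of $e$ and sum over $k$. We get $\mathbb E|F_{j(e)}|_e^2\lesssim L\Lambda d_e^2$. So the right side of (4.7) is $O(\eta)$.

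For the lower bound, put $r_k=\gamma\min(2^k,d_e)/\ell$, where $0<\gamma\le1/4$. Let $\mathcal G_e$ be the event that, for every $k$ with $2^k>d_e/(240L)$, no cell of level $k$ cuts the ball of radius $r_k$ about either point of $e$. Over these levels, $\sum_k r_k2^{-k}\lesssim\gamma$. By Lemma 3.1(c), a small absolute constant $\gamma$ gives $\mathbb P(\mathcal G_e)\ge1/2$.

Suppose that $\mathcal G_e$ holds and $|F_j|_e<d_e/2$. Then we are in case (4.8), and (2.4) forces $2^k\lambda_C>d_e/20$. Thus $2^k>d_e/(240L)$, and the function $\psi_C=\psi_{C,2^{k-2}}$ satisfies $|\psi_C|_e\ge r_k$. Also $\lambda_C\min(2^k,d_e)^2\gtrsim d_e^2/L$, because $1\le\lambda_C\le12L$. Consequently, on $\mathcal G_e$ we always have

$$d_e^2\le4|F_{j(e)}|_e^2+O(L\ell^2)\sum_{C\in\mathcal C}\lambda_C|\psi_C|_e^2 .$$

Multiply by $q_e$, take expectations and sum over $e$. By (2.1) and (4.4), $\mathbb E\sum_C\lambda_CQ(\psi_C)\lesssim L$. With (2.2) and (4.7) we obtain

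$$\Lambda^2\lesssim\frac{\eta}{\theta_0}+L^2\ell^2\lesssim L\Lambda\log^3\Lambda+\epsilon L\Lambda^2\log^2\Lambda+L^2\ell^2 .$$

Since $\ell\ge1$, we have $\log\Lambda\le(4+\log A)\ell$. Dividing by $\Lambda^2$ gives

$$1\lesssim\frac{(4+\log A)^3}{A}+c\,(4+\log A)^2+\frac1{A^2}.$$

This is false if $A$ is chosen large and then $c$ small. ∎

## 5 Partitioning the Domain

We now construct the decomposition of Lemma 3.1. A point keeps its index as long as that subdomain is close on the current scale. This rule makes the estimates independent of the number of levels.

**Algorithm** I. [Recursive random partition]

1. Choose $k_1$ with $2^{k_1}\ge\operatorname{diam}X$ and $k_0$ with $2\log(10K)\,2^{k_0}<\min_ed_e$. Give the root the index 1. Perform steps 2 to 4 for $k=k_1-1,\dots,k_0$, with independent randomness at each level.

2. Independently draw $U_k,V_k$ uniform on $[0,1]$ and a vector $(\xi_1,\dots,\xi_K)$ of independent standard exponential variables, conditioned on all lying in $[1/(10K),10K]$. Let $i_k(x)$ be the index $i$ that minimizes $\log\xi_i+2^{-k}a_i(x)$.

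3. In each cell of level $k+1$, with index $j$, the points with $a_j(x)\le(1+U_k)2^k$ form one child, if there are any. This child inherits the index $j$.

4. Group the remaining points of the cell by the values of $i=i_k(x)$ and $\lfloor2^{-k}(a_i(x)+a_j(x))+V_k\rfloor$. Each group is a new child with index $i$.

*Proof of Lemma 3.1.* Comparison with a subdomain containing $x$ shows that $a_{i_k(x)}(x)\le2\log(10K)2^k$. So at every level $k$, a point is within $2\log(10K)2^k$ of the subdomain that indexes its cell. This gives the first part of (a), and also $\lambda_C\le6\log(10K)\le12L$. Step 3 gives $\lambda_C\ge1$ and (b). We prove (c) in three steps, with $x$ fixed throughout.

**Counting active levels.** Put

$$Z_k=\sum_ie^{-2^{-k}a_i(x)},\qquad w_{k,i}=e^{-2^{-k}a_i(x)}/Z_k,\qquad b_k=\sum_iw_{k,i}2^{-k}a_i(x).$$

Then $1\le Z_k\le K$, and Jensen's inequality gives $Z_{k+1}/Z_k\ge e^{b_k/2}$. Hence $\sum_kb_k\le2L$. Without the conditioning in step 2, $i_k(x)$ would have the law $w_k$. The event on which we condition has probability at least $4/5$.

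Let $I_k$ indicate that the level-$k$ cell of $x$ is new. Let $m_k$ be a median of $a_i(x)$ under $w_k$, and let $J_k$ indicate that $a_{i_k(x)}(x)\le m_k$. Then $J_k$ is independent of $I_k$, and $\mathbb EJ_k\ge1/2-1/5$.

Suppose that $I_kJ_k=1$, and that $k'<k$ is the next level with $I_{k'}=1$. By step 3, $2^{k'}<m_k$. In passing from $Z_k$ to $Z_{k'}$, each term with $a_i(x)\ge m_k$ is therefore multiplied by at most $e^{-1/2}$, so $Z_{k'}\le0.81Z_k$. It follows that $\sum_kI_kJ_k\le5L+1$, and hence $\mathbb E\sum_kI_k\lesssim L$.

Call level $h$ *active* if the index $j$ of the level-$(h+1)$ cell of $x$ satisfies $a_j(x)\ge2^{h-1}$. Let $\alpha_h$ be the probability of this event. If $h$ is active, then $x$ enters a new cell at one of the levels $h,\dots,h-3$. Therefore

$$\sum_h\alpha_h\lesssim L. \tag{5.1}$$

**Splitting one cell.** Fix $k$ and $0<r\le2^{k-1}$. Put $B=B(x,r)$ and $\rho_h=r2^{-h}\le1/2$ for $h\ge k$. Give a cell of level $h$ with index $i$ the weight $\omega=1+2^{-h}a_i(x)$.

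Condition on the levels above $h$, and take a cell of level $h+1$, with index $j$, that meets $B$. Let $\nu$ be the number of its children that meet $B$, and $\Omega$ their total weight. We claim that

$$\mathbb E\,\Omega\lesssim1+b_h,\qquad\mathbb E[\nu;\,\nu>1]\lesssim\rho_h,\qquad\mathbb E[\Omega;\,\nu>1]\lesssim\rho_h(1+b_h). \tag{5.2}$$

Let $\sigma_i=\log\xi_i+2^{-h}a_i(x)$, and call $i$ a *candidate* if $\sigma_i\le\min_l\sigma_l+2\rho_h$. For every $y\in B$, the index $i_h(y)$ is a candidate. Each candidate yields at most three new children meeting $B$. The child of step 3, if it meets $B$, has weight at most 4. Hence $\nu$ is at most four times the number of candidates, and $\Omega\le7\sum(1+2^{-h}a_i(x))$, summed over the candidates.

Before conditioning, the variables $e^{\sigma_i}$ are independent exponentials with rates proportional to $w_{h,i}$. Thus

$$\mathbb P\Big(\sigma_i\le t+\min_{l\ne i}\sigma_l\Big)=\frac{w_{h,i}e^t}{w_{h,i}e^t+1-w_{h,i}} .$$

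For $|t|\le1$, this function and its derivative are $O(w_{h,i})$. So $i$ is a candidate with probability $O(w_{h,i})$. It is one of several candidates only if $|\sigma_i-\min_{l\ne i}\sigma_l|\le2\rho_h$, which has probability $O(\rho_hw_{h,i})$. Conditioning multiplies both bounds by at most $5/4$. If the candidate is unique, then $\nu>1$ requires $U_h$ or $V_h$ to fall in a set of measure $O(\rho_h)$. This proves (5.2).

Summing $\mathbb P(\nu>1)\lesssim\rho_h$ over the level $h\ge k$ at which $B$ is first cut gives the first assertion of (c).

**Summing over levels.** Let $Y$ be the sum of $\lambda_C$ over the cells $C\in\mathcal C_k$ meeting $B$. Such a cell, with parent $C'$, has $\lambda_C\le\omega(C)+2\omega(C')$. By (5.2),

$$\mathbb E[Y\mid\text{levels above }k]\lesssim\sum_{C'}\big(1+b_k+\omega(C')\big), \tag{5.3}$$

where $C'$ runs over the cells of level $k+1$ meeting $B$.

Let $\mathcal A_h$ be the event that $B$ is first cut at level $h$. This event requires $h$ to be active, since otherwise step 3 keeps all of $B$ in one child.

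Let $h>k$. By (5.2), the expected number of level-$h$ cells meeting $B$, counted on $\mathcal A_h$, is $O(\alpha_h\rho_h)$. Each subsequent level $h'$ multiplies this by at most $1+O(\rho_{h'})$, and the product of these factors is bounded. At level $k+1$ we use the first bound of (5.2) if $h>k+1$, and the third if $h=k+1$. Then (5.3) gives

$$\mathbb E[Y;\mathcal A_h]\lesssim\alpha_h\rho_h(1+b_k+b_{k+1}).$$

In the remaining case, $B$ lies in the level-$(k+1)$ cell $C'$ of $x$, and $Y=0$ unless $k$ is active. Either $\omega(C')\le3$, or $C'$ is new and has index $i_{k+1}(x)$. Hence $\mathbb E[\omega(C');\,k\text{ active}]\lesssim\alpha_k+b_{k+1}$. By (5.2), this case contributes $O(\alpha_k+b_k+b_{k+1})$ to $\mathbb EY$, and

$$\mathbb E[Y;\mathcal A_k]\lesssim\rho_k(\alpha_k+b_k+b_{k+1}).$$

Since $\rho_h=2^{k-h}\rho_k$ and $\alpha_h\le1$, both (3.1) and (3.2) hold with $\mu_k(x)$ equal to a constant multiple of

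$$b_k+b_{k+1}+\sum_{h\ge k}2^{k-h}\alpha_h .$$

By (5.1) and $\sum_kb_k\le2L$, these numbers add up to $O(L)$. ∎

## 6 Examples

**Example 1.** Let $X$ be a bounded-degree expander on $K$ vertices, with one vertex in each subdomain. Then (1.1) holds with $\epsilon=0$, and $c_2(X)\gtrsim\log K$ [8]. Together with Theorem 2.1, this shows that the worst-case distortion $D_K$ of a finite union of $K\ge16$ isometrically Euclidean subdomains satisfies

$$\log K\lesssim D_K\lesssim\log K\,(\log\log K)^3 .$$

Whether the last factor is needed remains open. In our proof, one power of $\log\log K$ comes from the layers near the interface in Theorem 4.2, and two come from the extrapolation in Theorem 4.3.

**Example 2.** Let a manifold be isometrically parametrized by a connected domain that is a union of $K\ge16$ convex open sets. On each of these sets the geodesic distance is Euclidean. By Theorem 2.1, the geodesic distances of any finite sample can be represented in a Euclidean space with distortion $O(\log K(\log\log K)^3)$. This holds for every sample size, every dimension of the manifold, and arbitrarily thin overlaps.

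The embedding of Theorem 2.1 need not have the dimension of the local embeddings. It can, however, be found without knowing the subdomains. Semidefinite programming computes an embedding of nearly optimal distortion in polynomial time [8], and a random projection reduces its dimension to $O(\log N)$ at the cost of a constant factor [5].
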